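# A Parity Law for the Local Convergence of the Affine-Scaling Interior-Point Algorithm with GMRES Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of the inexact affine-scaling interior-point algorithm asks that the residual be small, and also small relative to each variable. We study whether the second test is needed when the step comes from unpreconditioned GMRES started at zero. We use exact Hessians and the standard nondegeneracy assumptions. With negligible centering and no second test, local convergence is at least q-linear. It can be exactly linear along a generic direction if and only if, for some generic direction tangent to an active bound, the multiplier of that bound is the second, fourth, sixth, … smallest positive eigenvalue of the limiting Newton matrix. In that case an open set of starting points gives linear convergence with an explicit ratio, although the residuals vanish faster than every power of the error. When the centering parameter is a small multiple of the residual tolerance, a related spectral condition makes the iterates jam at a nonstationary point. One diagonal correction of the step removes both failures, for any linear solver.

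**Keywords:** interior-point methods, affine scaling, inexact Newton methods, GMRES, local convergence

## 1. Introduction

An inexact Newton method converges superlinearly when the relative residuals of its linear systems tend to zero [5]. An interior-point method must also shorten its step to keep the variables positive. The step length depends on the quotients $\Delta x_i/x_i$, which the norm of the residual does not control. For the affine-scaling algorithm based on the scaling of Coleman and Li [4], Vicente [14] therefore proved linear, superlinear and quadratic convergence under two tests. One bounds the residual $r$. The other bounds the quotients $r_i/x_i$.

Other analyses meet the same difficulty. For primal-dual methods, Bellavia [2] and Armand, Benoist and Dussault [1] relate the accuracy of the linear solver to the complementarity gap or the barrier parameter. For nonnegative least squares, Bellavia, Macconi and Morini [3] project the inexact step. Zanetti and Gondzio [16] stop the Krylov solver with a criterion that bounds $|\Delta x_i/x_i|$, and they leave open whether the solver can be proved to meet it. Short steps are also known to harm exact methods, at degenerate solutions (Heinkenschloss, Ulbrich and Ulbrich [9]) and far from a solution (Wächter and Biegler [15]).

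The residual of a Krylov solver is not an arbitrary small vector. It is a polynomial in the Newton matrix applied to the right-hand side. In the affine-scaling system, the row of an active bound is a multiple of a unit row plus a term of order $x_i$, and its right-hand side is of order $x_i$ in the absence of centering. So $r_i/x_i$ is bounded automatically, and one may ask whether the second test of [14] is superfluous for GMRES. To our knowledge, this question has not been considered.

The answer depends on how the eigenvalues of the limiting Newton matrix are ordered. The active multipliers are among these eigenvalues. When an active variable is very small, GMRES stops without placing a root of its residual polynomial at the corresponding multiplier, and the value of the polynomial there sets the step length. We prove the following for unpreconditioned GMRES started at zero, in exact arithmetic, under Assumption 2.1 and the parameter conditions (4)–(5).

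- With negligible centering, local convergence is at least q-linear (Theorem 4.1). Along generic directions, defined in Section 2.4, exactly linear convergence is possible if and only if the multiplier of a bound tangent to such a direction has an even position among the positive eigenvalues (Theorems 4.2 and 4.3).
- If the eigenvalues are simple and a mild condition on the Hessian holds, this happens whenever more than $\lceil n/2\rceil$ of the $n$ bounds are active (Corollary 4.1). In one example, with step fractions tending to one quickly, the affected starting points have density one at the solution.
- If the centering parameter is a small multiple of the tolerance and the polynomial exceeds one at such a multiplier, the iterates jam at a nonstationary point (Theorem 4.4).
- A diagonal correction costing $\mathcal O(n)$ operations makes the second test unnecessary for every solver (Theorem 4.5).

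The necessity of the parity condition is proved only along generic directions, and Remark 4.1 shows that some such restriction is needed. We do not claim that odd positions imply q-superlinear convergence.

Section 2 describes the algorithm and its limiting matrices. Section 3 analyzes one GMRES solve, and Section 4 contains the convergence results.

## 2. The affine-scaling algorithm with GMRES steps

### 2.1. Problem and assumptions

We consider

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0,\tag{1}$$

with $x\in\mathbb R^n$, $g(x)\in\mathbb R^m$ and $n>m\ge0$. Let $N=n+m$, $w=(x,\lambda)$, $\ell=f+\lambda^\top g$ and $z(w)=\nabla_x\ell(x,\lambda)$. For a Karush–Kuhn–Tucker (KKT) pair $w_*=(x_*,\lambda_*)$, let $\mathcal A$ and $\mathcal I$ be the sets of indices with $(x_*)_i=0$ and $(x_*)_i>0$. We write $H=\nabla^2_{xx}\ell(w_*)$ and $B=\nabla g(x_*)$. The active multipliers are $\zeta_i=z_i(w_*)$, $i\in\mathcal A$.

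**Assumption 2.1.**

1. The second derivatives of $f$ and $g$ are Lipschitz continuous near $x_*$.
2. The set $\mathcal A$ is nonempty, and $\zeta_i>0$ for all $i\in\mathcal A$.
3. The submatrix $B_{\mathcal I}$ of rows in $\mathcal I$ has full column rank, and $H_{\mathcal I\mathcal I}$ is positive definite on the null space of $B_{\mathcal I}^\top$.

These are the smoothness, strict complementarity, regularity and second-order assumptions of [14], with at least one active bound. They hold throughout the paper.

### 2.2. Algorithm and notation

Let $D$ be diagonal, with $D_{ii}^2=x_i$ if $z_i\ge0$ and $D_{ii}^2=1$ otherwise. Let $E=\operatorname{diag}(\max\{z_i,0\})$, and set

$$F(w)=\begin{pmatrix}D^2z\\ g\end{pmatrix},\qquad A(w)=\begin{pmatrix}D^2\nabla^2_{xx}\ell+E&D^2\nabla g\\ \nabla g^\top&0\end{pmatrix}.\tag{2}$$

The vector $\hat{\mathbf 1}\in\mathbb R^N$ consists of $n$ ones followed by $m$ zeros. The next algorithm is that of [14] with exact Hessians.

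**Algorithm 2.1.** Given $w_0$ with $x_0>0$, repeat for $k=0,1,\dots$:

1. Choose $\mu_k\ge0$ and put $b_k=-F_k+\mu_k\hat{\mathbf 1}$. Compute an approximate solution $\Delta w_k$ of $A_k\Delta w=b_k$, with residual $r_k=A_k\Delta w_k-b_k$.
2. Choose $\tau_k\in(0,1)$ and put
$$\alpha_k=\tau_k\Big/\max\Big\{1,\ \max_i\frac{-(\Delta x_k)_i}{(x_k)_i}\Big\}.\tag{3}$$
3. Put $x_{k+1}=x_k+\alpha_k\Delta x_k$ and $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$.

Vector norms are Euclidean, and the norm of a polynomial is that of its coefficient vector. We write $e=\|w-w_*\|$ and $h=\|x-x_*\|$. Within one iteration we drop the index $k$ and mark the next iterate by a superscript $+$. Constants in $\mathcal O(\cdot)$ may depend on the problem, on the fixed parameters, and on the direction $d$ under discussion, but not on the iterate or on the radii $\delta$ used below.

### 2.3. Inexactness

Fix $\eta,\xi,c_0>0$ and let $\beta=\min\{\xi,1\}$. We always require

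$$\|r_k\|\le\eta\|F_k\|^{1+\xi},\tag{4}$$

$$1-\tau_k\le c_0\|F_k\|,\qquad \mu_k\le c_0\|F_k\|^{1+\beta}.\tag{5}$$

For $\xi\ge1$, these conditions give all the parameter hypotheses of the quadratic convergence theorem [14, Theorem 4.3] except the second test, $(r_k)_i/(x_k)_i=\mathcal O(\|F_k\|)$ for $i\le n$. We call the centering *negligible* if, in addition,

$$\mu_k\le c_0\|F_k\|\min_i\,(x_k)_i.\tag{6}$$

This includes $\mu_k=0$.

The $j$-th GMRES iterate [12] minimizes the residual norm over $\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. A *GMRES step* is the first iterate that satisfies (4). For this $j$, the vectors $b,\dots,A^{j-1}b$ are linearly independent, and there is a polynomial $p$ with

$$r=-p(A)b,\qquad p(0)=1,\qquad \deg p\le j,\qquad r\perp A\mathcal K_j.\tag{7}$$

### 2.4. Limiting matrices and generic directions

The scaling of an inactive variable depends on the sign of $z_l$, so $A(w)$ may have several limits at $w_*$. A *branch* is a choice of $\gamma_l\in\{(x_*)_l,1\}$ for each $l\in\mathcal I$. The branch $\gamma(w)$ takes $\gamma_l=(x_*)_l$ if $z_l(w)\ge0$, and $\gamma_l=1$ otherwise. With the variables ordered as $x_{\mathcal A},x_{\mathcal I},\lambda$ and with $\Gamma=\operatorname{diag}(\gamma_l)$, define

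$$J_\gamma=\begin{pmatrix}\operatorname{diag}(\zeta_i)&0&0\\ \Gamma H_{\mathcal I\mathcal A}&\Gamma H_{\mathcal I\mathcal I}&\Gamma B_{\mathcal I}\\ B_{\mathcal A}^\top&B_{\mathcal I}^\top&0\end{pmatrix}.$$

The trailing $2\times2$ block is a positive diagonal matrix times a symmetric KKT matrix. By Assumption 2.1, that KKT matrix has $|\mathcal I|$ positive and $m$ negative eigenvalues [8]. Hence $J_\gamma$ is nonsingular and has a real spectrum. It has $n$ positive eigenvalues, which include the $\zeta_i$.

When these eigenvalues are simple, we list the positive ones in increasing order. We call $\zeta_i$ *even on $\gamma$* if it has an even position in this list.

A *direction* is a unit vector $d\in\mathbb R^n$ with $d_{\mathcal A}\ge0$. Put

$$U=U(d)=\{i\in\mathcal A:d_i=0\},\qquad L=\{v\in\mathbb R^N:v_U=0\},\qquad \nu=N-|U|.$$

Thus $U$ lists the active bounds to which $d$ is tangent. The subspace $L$ is invariant under every $J_\gamma$.

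**Definition 2.1.** The direction $d$ is *generic* if the following hold.

1. $(Hd)_l\ne0$ for all $l\in\mathcal I$. These signs select a branch $\gamma(d)$, with $\gamma_l=(x_*)_l$ if $(Hd)_l>0$ and $\gamma_l=1$ otherwise.
2. The matrix $J=J_{\gamma(d)}$ has simple eigenvalues.
3. The vector $(d,0)$ has a nonzero component along every eigenvector of $J|_L$. Equivalently, it is a cyclic vector for $J|_L$.

Condition 3 excludes only finitely many proper subspaces of $\{d:d_U=0\}$. To see this, let $y$ be a left eigenvector of $J$ for an eigenvalue $\theta$ of $J|_L$, and suppose that its $x$-components vanish outside $U$. The columns in $\mathcal I$ of $y^\top J=\theta y^\top$ give $B_{\mathcal I}y_\lambda=0$, so $y_\lambda=0$. The columns in $U$ then give $(\zeta_i-\theta)y_i=0$, so $y=0$, a contradiction.

For a generic $d$ we define

$$\chi(t)=\prod_{\theta\in\operatorname{spec}(J|_L)}\Big(1-\frac t\theta\Big).\tag{8}$$

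This polynomial has degree $\nu$. Its roots are the eigenvalues of $J$ other than $\zeta_i$, $i\in U$. We also define

$$\mathcal N(d,\delta)=\Big\{w:\ x>0,\ \ h<\delta,\ \ \Big\|\frac{x-x_*}{h}-d\Big\|<\delta,\ \ \|\lambda-\lambda_*\|<\delta h,\ \ \|x_U\|<\delta h^{1+\xi}\Big\}.$$

This set is open and has $w_*$ in its closure.

## 3. Technical lemmas

The first lemma holds for any linear solver.

**Lemma 3.1.** *For $w$ near $w_*$,*

$$A=J_{\gamma(w)}+\mathcal O(e),\qquad F=J_{\gamma(w)}(w-w_*)+\mathcal O(e^2).\tag{9}$$

*In particular, $\|A^{-1}\|=\mathcal O(1)$, and $\|F\|/e$ is bounded above and away from zero. If $x>0$ and (4)–(5) hold, then*

$$\Delta w=-(w-w_*)+\mathcal O(e^{1+\beta}),\tag{10}$$

$$x^+-x_*=(1-\alpha)(x-x_*)+\mathcal O(e^{1+\beta}),\qquad \lambda^+-\lambda_*=\mathcal O(e^{1+\beta}),\tag{11}$$

*and only indices in $\mathcal A$ affect the maximum in (3). Finally, for $i\in\mathcal A$ and $v\in\mathbb R^N$,*

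$$(Av)_i=z_iv_i+x_i\nabla z_i(w)^\top v,\qquad b_i=\mu-x_iz_i.\tag{12}$$

**Proof:** For $i\in\mathcal A$ we have $z_i>0$ near $w_*$. This gives (12) and $F_i=\zeta_ix_i+\mathcal O(e^2)$. For $l\in\mathcal I$ we have $D_{ll}^2=\gamma_l(w)+\mathcal O(e)$, $E_{ll}=\mathcal O(e)$ and

$$z_l=\big(H(x-x_*)+B(\lambda-\lambda_*)\big)_l+\mathcal O(e^2).$$

Together with the expansion of $g$, this proves (9). There are finitely many branches, and each $J_\gamma$ is nonsingular, so the bounds on $A^{-1}$ and $F$ follow.

Now $A(\Delta w+w-w_*)=r+\mu\hat{\mathbf 1}+\mathcal O(e^2)$, which gives (10) and (11). For $l\in\mathcal I$ we have $\Delta x_l/x_l=\mathcal O(e)$. □

The next lemma expresses the active components of the step through the residual polynomial. The bound on the roots in its proof is a standard property of harmonic Ritz values (see [7]).

**Lemma 3.2.** *Let $w$ be near $w_*$, with $x>0$, and let $i\in\mathcal A$. Every polynomial $q$ of degree at most $N$ satisfies*

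$$(q(A)b)_i=q(z_i)\,b_i+\mathcal O(\|q\|\,x_ie).\tag{13}$$

*The residual polynomial of a GMRES step satisfies $\|p\|=\mathcal O(1)$ and*

$$\Delta x_i=\big(1-p(z_i)\big)\Big(\frac{\mu}{z_i}-x_i\Big)+\mathcal O(x_ie).\tag{14}$$

*If the centering is negligible, then*

$$-\Delta x_i/x_i=1-p(z_i)+\mathcal O(e).\tag{15}$$

**Proof:** Write $q(t)=q(z_i)+(t-z_i)q_1(t)$, where $\|q_1\|=\mathcal O(\|q\|)$. By (12), the $i$-th component of $(A-z_iI)q_1(A)b$ equals $x_i\nabla z_i^\top q_1(A)b$. Since $\|b\|=\mathcal O(e)$, this proves (13).

Let $\omega\in\mathbb C$ be a root of $p$. Write $p=(1-t/\omega)p_1$ and $y=p_1(A)b$. Then $y$ is a nonzero vector in the complexification of $\mathcal K_j$. By (7), the vector $y-Ay/\omega$ is orthogonal to $Ay$. Hence $\|Ay\|^2\le|\omega|\,\|y\|\,\|Ay\|$, and so $|\omega|\ge\|A^{-1}\|^{-1}$. Since $p(0)=1$ and $\deg p\le N$, the coefficients of $p$ are bounded.

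Applying (13) to $q(t)=(1-p(t))/t$ gives (14). Under (6), formula (15) follows. □

On $\mathcal N(d,\delta)$, the solver can stop as soon as it has found the eigenvalues of $J|_L$. That GMRES roots approach the eigenvalues present in the right-hand side is classical (see [13]). We need a form of this fact that is uniform near $w_*$.

**Lemma 3.3.** *Let $d$ be generic, with $U\neq\emptyset$, and let (5) hold. For small $\delta$, the following hold at every $w\in\mathcal N(d,\delta)$.*

*(a) If $\deg p\le\nu$, $p(0)=1$ and $\|p(A)b\|\le\eta\|F\|^{1+\xi}$, then $p=\chi+\mathcal O(e^\beta)$. In particular, $\deg p=\nu$.*

*(b) There is a polynomial $\tilde p$ of degree $\nu$, with $\tilde p(0)=1$, such that $\tilde p(A)b$ vanishes outside $U$ and*

$$(\tilde p(A)b)_i=\big(\chi(\zeta_i)+\mathcal O(e^\beta)\big)b_i+\mathcal O(x_ie),\qquad i\in U.$$

*(c) If the centering is negligible, then GMRES stops at iteration $\nu$, with $p=\chi+\mathcal O(e^\beta)$ and $\|r\|=\mathcal O(\|x_U\|)$.*

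**Proof:** We have $h\le e\le2h$. For $l\in\mathcal I$, $z_l=h\big((Hd)_l+\mathcal O(\delta)\big)$, so $\gamma(w)=\gamma(d)$. Let $v\in L$ be obtained from $(w-w_*)/h$ by setting the components in $U$ to zero. Then $v=(d,0)+\mathcal O(\delta)$. By (5) and (9), every polynomial $s$ of degree at most $\nu$ satisfies

$$s(A)b=-h\,s(J)Jv+\mathcal O(\|s\|h^{1+\beta}).\tag{16}$$

Since $\chi(J)v=0$, this gives $\chi(A)b=\mathcal O(h^{1+\beta})$.

Let $Ts$ consist of the components of $s(A)b/h$ outside $U$. The vectors $J^2(d,0),\dots,J^{\nu+1}(d,0)$ form a basis of $L$. By (16), for small $\delta$, the map $T$ is therefore a bijection from $\{s:\deg s\le\nu,\ s(0)=0\}$ onto $\mathbb R^\nu$, with uniformly bounded inverse.

In (a) we have $T(p-\chi)=\mathcal O(h^\beta)$, which proves the claim. For (b), solve $T(\tilde p-\chi)=-T\chi$. This gives $\tilde p=\chi+\mathcal O(h^\beta)$, and (13) gives the components in $U$.

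Under (6) we have $b_i=\mathcal O(x_i)$ for $i\in U$. Hence $\|\tilde p(A)b\|=\mathcal O(\|x_U\|)=\mathcal O(\delta h^{1+\xi})$, which is below the tolerance for small $\delta$. So GMRES stops no later than iteration $\nu$, and by (a) it does not stop earlier. Its residual is no larger than $\|\tilde p(A)b\|$. □

If $x_U$ is small compared with $e$ but not compared with the tolerance, GMRES may take more than $\nu$ iterations. The last lemma shows that the extra roots cannot reverse the sign of the polynomial at the smallest multiplier in $U$.

**Lemma 3.4.** *Let $w_k\to w_*$ with $x_k>0$ and $(w_k-w_*)/e_k\to(d,0)$, where $d$ is generic and $U\ne\emptyset$. Let (5) hold, let $p_k$ be the polynomial of the GMRES step at $w_k$, and let $\zeta=\min_{i\in U}\zeta_i$. Then*

$$\liminf_{k\to\infty}\ \chi(\zeta)\,p_k(\zeta)\ge0.$$

**Proof:** We have $A_k\to J$ and $b_k/e_k\to-J(d,0)$, and the latter vector is cyclic for $J|_L$. Let $M$ be the span of the eigenvectors of $J$ for $\zeta_i$, $i\in U$, so that $\mathbb R^N=L\oplus M$. By continuity of spectral projections [10], there are $A_k$-invariant subspaces $L_k\to L$ and $M_k\to M$ with $\mathbb R^N=L_k\oplus M_k$. Let $\chi_k$ be the characteristic polynomial of $A_k|_{L_k}$, normalized by $\chi_k(0)=1$. Then $\chi_k\to\chi$.

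We now omit $k$, except in $\chi_k$, $L_k$ and $M_k$. Split $b=b'+b''$ with $b'\in L_k$ and $b''\in M_k$. Then $b'/e\to-J(d,0)$ and $b''=o(e)$. Divide $p$ by $\chi_k$:

$$p=\chi_kq+R,\qquad \deg R<\nu.$$

The polynomials $q$ and $R$ are bounded, by Lemma 3.2. The component of $-r$ in $L_k$ is $R(A)b'$. Cyclicity therefore gives

$$\|R\|=\mathcal O(\|r\|/e)=o(1).$$

It follows that $q(0)\to1$, and that GMRES has performed $j\ge\nu+\deg q$ iterations.

Let $\Pi$ denote restriction to the components in $U$, and put $y_0=\chi_k(A)q(A)b$. Then

$$-r=y_0+R(A)b'+R(A)b''.$$

The last term is $o(\|r\|)$. The middle term is $\mathcal O(\|r\|)$ and lies in $L_k$, while $\Pi$ vanishes on $L$. Hence

$$-\Pi r=\Pi y_0+o(\|r\|).\tag{17}$$

Also, $r$ is orthogonal to $Ab/e,\dots,A^\nu b/e$, and these vectors converge to a basis of $L$. So the components of $r$ outside $U$ are $o(\|r\|)$. With (17), this gives $\|r\|=\mathcal O(\|y_0\|)$.

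Fix $c\in(0,\zeta)$. Suppose that, along a subsequence, $q$ has a root $\omega\in[0,\zeta-c]$. Write $q=(t-\omega)q_1$ and $y=\chi_k(A)q_1(A)b$. Then $y\in M_k\cap\mathcal K_j$, $y\ne0$ and $y_0=(A-\omega I)y$. In particular, $\|r\|=\mathcal O(\|y\|)$. Since $M\cap L=\{0\}$, we also have $\|y\|=\mathcal O(\|\Pi y\|)$.

With $Z=\operatorname{diag}(\zeta_i)_{i\in U}$, we have $\Pi Ay=Z\Pi y+o(\|y\|)$. The orthogonality in (7) and (17) now give

$$0=-r^\top Ay=(\Pi y)^\top(Z-\omega I)Z\,\Pi y+o(\|y\|^2)\ge c\,\zeta\,\|\Pi y\|^2-o(\|y\|^2).$$

This is impossible for large $k$.

Thus, for each $c$, the polynomial $q$ is eventually positive on $[0,\zeta-c]$. Since $q$ is bounded, $\liminf q(\zeta)\ge0$. The result follows from $p(\zeta)=\chi(\zeta)q(\zeta)+o(1)$. □

## 4. Local convergence

Conditions (4) and (5) hold throughout this section. The steps are GMRES steps unless stated otherwise.

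### 4.1. Negligible centering

In this subsection we also assume (6). The first result shows that GMRES needs no second test in order to converge.

**Theorem 4.1.** *There are $\epsilon>0$ and $\bar\rho<1$ such that, if $e_0\le\epsilon$, then $e_{k+1}\le\bar\rho\,e_k$ for all $k$.*

**Proof:** By (15) and the boundedness of $p$, the maximum in (3) is bounded near $w_*$. Hence $\alpha\ge\bar\alpha$ for some constant $\bar\alpha>0$. By (11), $e^+\le(1-\bar\alpha)e+\mathcal O(e^{1+\beta})$. Take $\bar\rho=1-\bar\alpha/2$. □

The rate need not be better than linear, and we can compute it.

**Theorem 4.2.** *Let $d$ be generic, with $U\ne\emptyset$. Put*

$$\kappa_i=1-\chi(\zeta_i),\qquad \kappa=\max_{i\in U}\kappa_i,\qquad \rho=1-1/\kappa.$$

*Suppose that $\kappa>1$ and that $1-\kappa_i/\kappa<\rho^{1+\xi}$ for all $i\in U$. Then there is $\delta>0$ such that, for every $w_0\in\mathcal N(d,\delta)$,*

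$$w_k\to w_*,\qquad \alpha_k\to1/\kappa,\qquad e_{k+1}/e_k\to\rho.$$

*Moreover, $(w_k-w_*)/e_k\to(\bar d,0)$ for a generic direction $\bar d$.*

*If $U=\{i\}$, the hypotheses reduce to $\chi(\zeta_i)<0$. In that case $\|r_k\|=o(e_k^a)$ for every $a>0$.*

**Proof:** Let $\delta_1$ be small and let $w\in\mathcal N(d,\delta_1)$. By Lemma 3.3(c) and (15),

$$-\Delta x_i/x_i=\kappa_i+\mathcal O(h^\beta),\qquad i\in U.$$

For $j\in\mathcal A\setminus U$ we have $x_j\ge hd_j/2$, so (10) gives $-\Delta x_j/x_j=1+\mathcal O(h^\beta)$. Therefore $\alpha=1/\kappa+\mathcal O(h^\beta)$, and

$$x^+-x_*=\rho(x-x_*)+\mathcal O(h^{1+\beta}),\qquad x_i^+=\big(1-\kappa_i/\kappa+\mathcal O(h^\beta)\big)x_i\quad(i\in U).$$

For small $\delta_1$, these relations and (11) have four consequences:

- $h^+=(\rho+\mathcal O(h^\beta))h\le\frac{1+\rho}{2}h$;
- the quotient $\|x_U\|/h^{1+\xi}$ decreases;
- $\|\lambda^+-\lambda_*\|/h^+=\mathcal O(h^\beta)$;
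- the unit vector $(x-x_*)/h$ moves by $\mathcal O(h^\beta)$.

Let $w_0\in\mathcal N(d,\delta)$. As long as the iterates stay in $\mathcal N(d,\delta_1)$, the total movement of the unit vector is $\mathcal O(\sum_k h_k^\beta)=\mathcal O(\delta^\beta)$. If $\delta$ is small enough relative to $\delta_1$, induction shows that they stay there for all $k$. The stated limits follow. The limit $\bar d$ vanishes on $U$ and is within $\delta_1$ of $d$, so it is generic.

If $U=\{i\}$, the index $i$ attains the maximum in (3), and $x_i^+=(1-\tau)x_i$. Since $\tau_k\to1$ and $e_{k+1}/e_k\to\rho>0$, we get $(x_k)_i=o(e_k^a)$ for every $a$. Lemma 3.3(c) transfers this bound to $r_k$. □

We call a sequence generated by the algorithm *slow* if $w_k\to w_*$ and $\liminf e_{k+1}/e_k>0$. The next theorem is our main result.

**Theorem 4.3 (Parity law).**

*(a) For every slow sequence, $(w_k-w_*)/e_k$ converges to a vector $(d,0)$, where $d$ is a direction. If $d$ is generic, then $U(d)\neq\emptyset$, and the smallest of the multipliers $\zeta_i$, $i\in U(d)$, is even on $\gamma(d)$.*

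*(b) Conversely, let $d$ be generic, and let $\zeta_i$ be even on $\gamma(d)$ for some $i\in U(d)$. Then there is an open set, with $w_*$ in its closure, from which every sequence is slow, has a generic limiting direction, and satisfies*

$$\lim_{k\to\infty}\frac{e_{k+1}}{e_k}=\frac{\pi}{1+\pi},\qquad \pi=\prod_{\theta\in\operatorname{spec}(J)\setminus\{\zeta_i\}}\Big|1-\frac{\zeta_i}{\theta}\Big|.$$

**Proof:** (a) By Theorem 4.1, $e_k$ decreases geometrically for large $k$. By slowness and (11), $\lambda_k-\lambda_*=\mathcal O(e_k^{1+\beta})$. Hence

$$w_{k+1}-w_*=(1-\alpha_k)(w_k-w_*)+\mathcal O(e_k^{1+\beta}).$$

So $1-\alpha_k$ is eventually bounded away from zero, and

$$e_{k+1}=(1-\alpha_k)\,e_k\,\big(1+\mathcal O(e_k^\beta)\big).\tag{18}$$

The unit vectors $(w_k-w_*)/e_k$ thus have increments $\mathcal O(e_k^\beta)$, which are summable. They converge to some $(d,0)$ with $d_{\mathcal A}\ge0$.

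Suppose that $d$ is generic. If $U$ were empty, (10) would give $-(\Delta x_k)_j/(x_k)_j\to1$ for all $j\in\mathcal A$. Then $\alpha_k\to1$, which we have excluded.

Let $i\in U$ have the smallest multiplier, and put $y_k=(x_k)_i/e_k$. Then $0<y_k\le1$ and $y_k\to d_i=0$. Since the eigenvalues of $J$ are simple, $\chi(\zeta_i)\ne0$.

Assume that $\chi(\zeta_i)>0$. Lemma 3.4 and (15) give $(x_{k+1})_i\ge(1-\alpha_k-o(1))(x_k)_i$. By (18),

$$y_{k+1}\ge(1-o(1))\,y_k.$$

The ratio test then shows that $\sum_k e_k^\beta/y_k<\infty$. On the other hand, (11) and (18) give

$$y_{k+1}=y_k\big(1+\mathcal O(e_k^\beta/y_k)\big).$$

So $y_k$ has a positive limit, a contradiction.

Therefore $\chi(\zeta_i)<0$. By (8), $\chi$ has an odd number of roots in $(0,\zeta_i)$. The eigenvalues of $J$ that are not roots of $\chi$ are the $\zeta_j$ with $j\in U$, and none of them is smaller than $\zeta_i$. Hence $\zeta_i$ is even.

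(b) Replace the components $d_j$, $j\in U(d)\setminus\{i\}$, by small positive numbers and normalize. The new direction $d'$ has the same branch, and $U(d')=\{i\}$. It is generic: the nonzero eigencomponents of $(d,0)$ stay nonzero, and the component for $\zeta_j$ is a nonzero multiple of $d'_j$. Since $\zeta_i$ is even, the polynomial (8) for $d'$ satisfies $\chi(\zeta_i)=-\pi$. Now apply Theorem 4.2. □

The condition in (b) is often unavoidable.

**Corollary 4.1.** *Suppose that $\mathcal I\ne\emptyset$, that $H_{ll}\ne0$ for all $l\in\mathcal I$, and that every $J_\gamma$ has simple eigenvalues.*

*(a) If $|\mathcal A|>\lceil n/2\rceil$, then an open set of starting points, with $w_*$ in its closure, gives slow convergence.*

*(b) For each $i\in\mathcal A$, there is an open interval of numbers $c>0$ for which such a set exists after the change of units $x_i=c\,x_i'$.*

*(c) If $|\mathcal A|\ge2$, there is $\rho_0>0$ such that every neighborhood of $w_*$ contains starting points with $e_1\ge\rho_0e_0$.*

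**Proof:** Choose a direction $d^0$ supported on $\mathcal I$ with $(Hd^0)_l\ne0$ for all $l\in\mathcal I$, and let $\gamma$ be its branch. By the observation after Definition 2.1, for every $U\subseteq\mathcal A$ there is a generic direction $d$ near $d^0$ with $U(d)=U$ and branch $\gamma$.

(a) Only $\lceil n/2\rceil$ positions are odd, so some $\zeta_i$ is even on $\gamma$. Take $U=\{i\}$ and apply Theorem 4.3(b).

(b) Take $U=\{i\}$. The change of units replaces $\zeta_i$ by $c\zeta_i$. It leaves $J|_L$, $\chi$ and $(Hd)_{\mathcal I}$ unchanged. Since $\chi$ has $n-1\ge1$ simple positive roots, $\chi(c\zeta_i)<0$ on an open interval of values of $c$. Apply Theorem 4.2.

(c) Let $\zeta_i<\zeta_j$. The polynomials (8) for $U=\{j\}$ and $U=\{i,j\}$ differ by the factor $1-t/\zeta_i$. So one of them is negative at $\zeta_j$. On the corresponding set $\mathcal N(d,\delta)$, Lemma 3.3(c) and (15) give $\alpha\le1/(1-\chi(\zeta_j))+\mathcal O(e^\beta)$. The claim follows from (11). □

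The ratio can be very close to one for a well-conditioned system. Let $m=0$, let $n$ be even, and let

$$f=6x_1+\tfrac12\sum_{l\ge2}\theta_l(x_l-1)^2,$$

with distinct $\theta_l\in[1,2]$. The condition number of $J$ is at most $6$, but $\pi\ge2^{n-1}$. The limiting step length is therefore below $2^{1-n}$.

The sets $\mathcal N(d,\delta)$ are thin, but the algorithm can enter them from almost every direction.

**Example 4.1.** Let $m=0$, $n=2$, $\zeta>1$, $y=x_2-1$ and

$$f=\zeta x_1-x_1y+\tfrac12y^2+\tfrac13y^3,\qquad x_*=(0,1).$$

Take $\mu_k=0$ and $1-\tau_k=\|F_k\|^{2+2\xi}$. We show that the starting points for which $e_{k+1}/e_k\to1-1/\zeta$ have density one at $x_*$ in the half-plane $x_1>0$.

Here $J=\begin{pmatrix}\zeta&0\\-1&1\end{pmatrix}$. The directions $(0,\pm1)$ are generic, with $\chi(t)=1-t$. By Theorem 4.2, it suffices to reach $\mathcal N((0,\pm1),\delta)$.

Let $(x_1,y)/e$ range over a compact set that avoids the four lines

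$$x_1=0,\qquad y=0,\qquad x_1=(1-\zeta)y,\qquad x_1=(1+\zeta)y.$$

The first and third are the eigenspaces of $J$. So, for small $e$, one GMRES iteration does not satisfy (4), and the second solves the system exactly.

We have $z_1=\zeta-y$ and $z_2=y+y^2-x_1$. Write $a_+=\max\{a,0\}$. The Newton equations are

$$z_1(x_1+\Delta x_1)=x_1\Delta y,\qquad z_2-\Delta x_1+(1+2y)\Delta y=-(z_2)_+\Delta y/x_2.$$

Since $\Delta y=-y+\mathcal O(e^2)$, they give

$$x_1+\Delta x_1=-\frac{x_1y}{\zeta}+\mathcal O(e^3),\qquad y+\Delta y=y^2+y(y-x_1)_+-\frac{x_1y}{\zeta}+\mathcal O(e^3).$$

If $y>0$, then $\alpha=1-y/\zeta+\mathcal O(e^2)$, and

$$x_1^+=(1-\tau)x_1=\mathcal O(e^{3+2\xi}),\qquad y^+=y\Big[y+(y-x_1)_++\frac{y-x_1}{\zeta}\Big]+\mathcal O(e^3).$$

The bracket vanishes only on the line $x_1=(1+\zeta)y$. So $|y^+|$ is of exact order $e^2$, and $x_1^+=o(|y^+|^{1+\xi})$. The new point lies in $\mathcal N((0,\pm1),\delta)$.

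If $y<0$, then $\alpha=\tau$, and

$$x_1^+=\frac{x_1|y|}{\zeta}+\mathcal O(e^3),\qquad y^+=y^2+\frac{x_1|y|}{\zeta}+\mathcal O(e^3).$$

The new direction lies in a compact subset of $\{0<x_1<y\}$, so the first case applies at the next iteration. This proves the claim.

**Remark 4.1.** Genericity cannot simply be removed from Theorem 4.3(a). For

$$f=3x_1+\tfrac12(x_2-1)^2+(x_3-1)^2,$$

the multiplier $3$ has the third position. If $\mu_k=0$ and $x_3=1$ initially, the iterates stay in that plane. They coincide with those of a problem in two variables, in which the multiplier is even, and so they can be slow.

**Remark 4.2.** Slow convergence is not caused by the lack of symmetry of $A$. With $S=\operatorname{diag}(D,I_m)$, the matrix $S^{-1}AS$ is symmetric. MINRES [11] applied to it minimizes $\|S^{-1}r\|$ over $\mathcal K_j$. Suppose that it is stopped by (4) and that $U=\{i\}$. By Lemma 3.3(b), its $\nu$-th residual is $\mathcal O(x_i^{1/2})$.

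If $x_i<\delta h^{2+2\xi}$, MINRES therefore stops by iteration $\nu$, and Lemma 3.3(a) and (13) apply. The step $x_i^+=(1-\tau)x_i$ preserves this inequality. So the case $U=\{i\}$ of Theorem 4.2 also holds for MINRES, on this smaller open set.

### 4.2. Centering below the tolerance

By (14), the term that should push $x_i$ away from its bound is multiplied by $1-p(z_i)$. If this factor is negative, centering pushes $x_i$ toward the bound, and convergence itself is lost.

**Theorem 4.4.** *Let $\mu_k=\sigma\|F_k\|^{1+\xi}$ with $\sigma>0$. Let $d$ be generic, and suppose that*

$$\chi(\zeta_i)>1\ \text{ for some }i\in U,\qquad \sigma\Big(\sum_{j\in U}\chi(\zeta_j)^2\Big)^{1/2}<\eta.$$

*Then there is $\delta>0$ such that, for every $w_0\in\mathcal N(d,\delta)$, we have $\sum_k\alpha_k<\infty$, and $x_k$ converges to a point that is not a KKT point of (1).*

**Proof:** Let $\delta_1$ be small and let $w\in\mathcal N(d,\delta_1)$. Then $\mu$ is of exact order $h^{1+\xi}$. For $j\in U$ we have $x_j=\mathcal O(\delta_1\mu)$ and $b_j=\mu(1+\mathcal O(\delta_1))$. Lemma 3.3(b) gives

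$$\|\tilde p(A)b\|=\mu\Big[\Big(\sum_{j\in U}\chi(\zeta_j)^2\Big)^{1/2}+\mathcal O(\delta_1^\beta)\Big]<\eta\|F\|^{1+\xi}.$$

So GMRES stops by iteration $\nu$, and Lemma 3.3(a) gives $p=\chi+\mathcal O(e^\beta)$. By (14), there is $c>0$ such that

$$\Delta x_i\le-c\,h^{1+\xi},\qquad \|\Delta x_U\|=\mathcal O(h^{1+\xi}).$$

Now let $w_0\in\mathcal N(d,\delta)$. Assume inductively that $w_l\in\mathcal N(d,\delta_1)$ and $h_0/2\le h_l\le2h_0$ for all $l\le k$. Positivity of the iterates gives

$$0<(x_{k+1})_i\le\delta h_0^{1+\xi}-c\,(h_0/2)^{1+\xi}\sum_{l\le k}\alpha_l.$$

Hence $\sum_{l\le k}\alpha_l=\mathcal O(\delta)$, uniformly in $k$. Using (10) and (11), we obtain

$$\|x_{k+1}-x_0\|=\mathcal O(\delta h_0),\qquad \|(x_{k+1})_U\|=\mathcal O(\delta h_0^{1+\xi}),\qquad \|\lambda_{k+1}-\lambda_*\|=\mathcal O(\delta^\beta h_0).$$

For $\delta$ small relative to $\delta_1$, this completes the induction. Thus $x_k$ converges to a point $\bar x$ with $h_0/2\le\|\bar x-x_*\|\le2h_0$.

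If $\bar x$ were a KKT point, its multiplier $\bar\lambda$ would solve $z_{\mathcal I}(\bar x,\bar\lambda)=0$. Since $B_{\mathcal I}$ has full column rank, $\bar\lambda$ would be close to $\lambda_*$. Then $F(\bar x,\bar\lambda)=0$ would contradict Lemma 3.1. □

**Example 4.2.** Consider

$$\text{minimize }\ \zeta x_1+(x_2-1)^2\quad\text{subject to}\quad x_2=1,\quad x\ge0,$$

with $\zeta>0$ and $\zeta\ne1+\sqrt2$. The direction $d=(0,1)$ is generic, and $\chi(t)=1+2t-t^2$.

- For $\zeta>1+\sqrt2$ and negligible centering, Theorem 4.2 gives linear convergence with ratio $1-1/(\zeta^2-2\zeta)$.
- For $0<\zeta<2$ and $\sigma\chi(\zeta)<\eta$, Theorem 4.4 gives jamming. For any $\sigma\in(0,\eta)$, this applies once $\zeta$ is small enough.

### 4.3. A correction that replaces the second test

Both failures come from the active rows, and these rows are almost diagonal. Ek and Forsgren [6] use that structure to approximate the active components of primal-dual steps. Here we use it for one Jacobi-type sweep after the linear solver, which requires no estimate of $\mathcal A$. Let

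$$P=\operatorname{diag}(D^2+E,\ I_m).$$

**Theorem 4.5.** *Let $\Delta w_k$ be computed by any method that satisfies (4), and replace it by $\Delta w_k-P_k^{-1}r_k$ before computing $\alpha_k$. Near $w_*$, the new residual $r'_k$ satisfies*

$$\|r_k'\|=\mathcal O(\|r_k\|),\qquad |(r'_k)_i|/(x_k)_i=\mathcal O(\|r_k\|)\quad(i=1,\dots,n).$$

*If $e_0$ is small enough, then $w_k\to w_*$ and $e_{k+1}=\mathcal O(e_k^{1+\beta})$. In particular, the convergence is q-quadratic for $\xi\ge1$.*

**Proof:** The diagonal of $P$ is bounded away from zero near $w_*$, and

$$r'=-(A-P)P^{-1}r.$$

This gives the first bound, and also the second for $i\in\mathcal I$. For $i\in\mathcal A$ we have $P_{ii}=x_i+z_i$. By (12), row $i$ of $A-P$ is $\mathcal O(x_i)$, which gives the second bound.

The corrected step satisfies (4) with a larger constant, so Lemma 3.1 applies to it. For $i\in\mathcal A$, (12) and $\mu\ge0$ give

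$$z_i\Delta x_i=\mu-x_iz_i+r_i'-x_i\nabla z_i^\top\Delta w\ \ge\ -x_iz_i-\mathcal O(x_ie).$$

Hence $1-\alpha=\mathcal O(e)$, and (11) completes the proof. □

The last inequality also holds without the correction if $\mu_k\ge\|r_k\|_\infty$. This is the familiar safeguard of tying the residual to the barrier parameter, in the spirit of [1, 2]. The correction needs no such relation and allows $\mu_k=0$.

The two bounds on $r'_k$ remain valid when $\nabla^2_{xx}\ell$ is replaced by bounded approximations. So the corrected step also passes the second test of the quasi-Newton theorems in [14] whenever the uncorrected step passes the first.
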